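# STOA-Fed: Order-Optimal Transmit Energy for High-Dimensional RIS-Assisted Federated Learning in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconfigurable intelligent surface (RIS) with $N$ elements gives one user a power gain of order $N^2$, but in federated learning $m$ clients must share it. We determine, up to constant factors, the worst-case transmit energy needed to find an $\varepsilon$-stationary point of a smooth non-convex objective over such an uplink. We consider equally weighted clients with bounded gradients, i.i.d. Rayleigh fading, weak direct links, a free downlink, and channel estimates of fixed quality. The converse requires a high-dimensional model, a small target $\varepsilon$, and a gradient bound that is not too small relative to the initial loss gap. When $N$ lies between the logarithm of the number of rounds and $m$, the minimum energy per client scales as $d/(\varepsilon^2mN^{3/2})$ in dimension $d$. The converse covers all codes, all RIS policies and unlimited local computation, even with perfect channel knowledge. A matching algorithm, STeered and Over-the-Air Federated learning (STOA-Fed), alternates between pointing the surface at single clients and sharing it among all of them. We prove that neither mode is order-optimal by itself.

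## I. Introduction

In federated learning (FL) [1], clients train a common model through a parameter server (PS) while keeping their data. Over-the-air FL [2] lets them transmit together, so that the channel adds their updates. A reconfigurable intelligent surface can strengthen this channel, and for a single user its power gain is of order $N^2$ [3].

Joint designs of the surface and the learning algorithm were developed in [4], [5]. Our starting point is ROAR-Fed, by Mao and Yener [5], which treats non-convex losses, time-varying fading and imperfect channel state information (CSI). Since one surface cannot be matched to every client, ROAR-Fed configures it for one selected client in each round. Its convergence bound contains terms that do not vanish with the number of rounds, including an estimation term whose bound grows as $N^2$. Its experiments nevertheless improve with $N$. This leaves open how much a surface can help learning, and whether configuring it for individual clients is necessary.

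Existing scaling laws concern a single aggregation by a specified scheme. The error of the design in [6] decays as $N^{-2}$, and the aggregation coefficients in [7] have variance $O(1/N)$. Recent non-convex over-the-air analyses, such as [8], give achievable rates for particular algorithms. On the converse side, [9] treats convex optimization with a gradient oracle over a point-to-point Gaussian channel, and [10] gives bit lower bounds for sums of quadratics. The non-convex lower bounds of [11]–[13] restrict access to the losses to an oracle, so they do not apply to clients that may compute without limit.

This paper gives matching upper and lower bounds for the whole training task. Let $L$ be the smoothness constant, $G$ the gradient bound, $\Delta$ the initial loss gap and $\sigma_c^2$ the noise variance. Define

$$
K_0=\frac{L\Delta}{\varepsilon^2},\qquad Q(N)=\min\Big\{\frac G\varepsilon,\sqrt{\frac{m(N+m)}{N}}\Big\},\qquad \mathcal E(N)=\sigma_c^2\,d\,K_0\,\frac{Q(N)}{mN(N+m)}. \tag{1}
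$$

We show that the minimum energy per client over $T$ rounds is of order $\mathcal E(N+\ln T)$. This holds in the Rayleigh model of Section II when $m\ge3$, $G\varepsilon\le L\Delta\le G^2$, $\varepsilon/G$ is small, $T$ exceeds an explicit polynomial threshold, and $d\gtrsim K_0\ln(dmT)$. Under these conditions:

- If $\ln T\le N\le m$ and $\varepsilon\le G\sqrt N/m$, the energy decays as $N^{-3/2}$. No protocol obtains the single-user gain $N^2$ in this range.
- Imperfect CSI of fixed quality costs only a constant factor, whatever $N$, $m$ and $\varepsilon$ are.
- Both pure time division and permanent co-phasing with the sum channel can lose polynomial factors (Corollary 2).

To our knowledge, the exponent $3/2$ has not been identified before.

## II. System Model

### A. Federated Learning Model

The objective is
$$F(\mathbf w)=\frac1m\sum_{i=1}^mF_i(\mathbf w),\qquad \mathbf w\in\mathbb R^d .$$
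Only client $i$ knows $F_i$, and it may perform any local computation. The losses may be non-convex and need not resemble one another. The PS must output $\hat{\mathbf w}$ with
$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\varepsilon^2. \tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### B. RIS-Assisted Communication Model

As in [5], all terminals have one antenna, and in round $t$ the PS receives
$$
\mathbf y_t=\sum_{i}h_t^i\mathbf x_t^i+\mathbf z_t,\qquad h_t^i=h^i_{UB,t}+(\mathbf h^i_{UR,t})^H\mathbf\Theta_t\mathbf h_{RB,t}.
$$
Here $\mathbf\Theta_t$ is an $N\times N$ diagonal matrix with unit-modulus entries, and $\mathbf z_t$ has i.i.d. $\mathcal{CN}(0,\sigma_c^2)$ entries. A round consists of any fixed number of symbols that is at least $d+1$.

All fading coefficients are independent, within and across rounds. The entries of $\mathbf h^i_{UR,t}$ and $\mathbf h_{RB,t}$ are $\mathcal{CN}(0,1)$, with path loss absorbed into $\sigma_c^2$. The direct links are $\mathcal{CN}(0,\sigma_d^2)$ with $\sigma_d^2\le N$, so they are no stronger than the path through an unconfigured surface.

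Before each round, all terminals receive common estimates of its coefficients, with independent additive $\mathcal{CN}(0,\tilde\sigma_h^2)$ errors. We write $\rho=1/(1+\tilde\sigma_h^2)$.

A *protocol* runs for $T$ rounds. In each round the PS uses everything it has observed to choose $\mathbf\Theta_t$ and the set of scheduled clients. It may broadcast anything over an error-free downlink. A scheduled client sends an arbitrary measurable function of its loss, the broadcasts, the estimates and random bits. The *energy per client* is
$$\frac1m\sum_{i=1}^m\sum_{t=1}^T\mathbb E\|\mathbf x_t^i\|^2 .$$
The downlink and the channel estimates are not charged.

## III. Joint Communication and Learning Design

STOA-Fed uses two kinds of rounds. In a *steered* round, the surface serves one client, which refreshes a coarse copy $\mathbf c_i$ of its gradient at the PS. In a *shared* round, all clients send small corrections over the air.

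Noise accumulates over shared rounds, so the running estimate is made to leak toward the coarse copies with time constant $Q$. In units of $\sigma_c^2d$, steered rounds will cost about $1/(QN^2)$ per step, and shared rounds about $Q/(mN(N+m))$. Balancing the two gives (1).

Normalized steps with gradient differences come from SPIDER [14]. Tracking gradients through transmitted differences is the principle of MARINA [15] and EF21 [16].

The algorithm has a parameter $\lambda\ge0$ and calls a routine AGG, defined below. Put $N_\lambda=N+\lambda$. For vectors indexed by clients, a bar denotes the average over clients.

> **Algorithm 1 (STOA-Fed).** Set $Q=\lceil Q(N_\lambda)\rceil$, $\tau_0=\lceil G/\varepsilon\rceil$ and $K_1=2\lceil K_0\rceil$. Initialize $\mathbf c_i=\mathbf b_i=\hat{\mathbf g}=\mathbf 0$, and let $\mathbf w_\tau=\mathbf 0$ for $\tau\le\tau_0$. For $\tau=1,\dots,\tau_0+K_1-1$:
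>
> 1. Client $i$ computes $\mathbf v_i=\min\{1,\tau/\tau_0\}\nabla F_i(\mathbf w_\tau)$.
> 2. *Steered rounds.* If $Q<G/\varepsilon$ and $Q$ divides $\tau$, then for each $i$ obtain $(\hat{\mathbf r},\hat a)=\mathrm{AGG}(\{i\},\mathbf v_i-\mathbf c_i,Q^2\varepsilon^2)$ and set $\mathbf c_i\leftarrow\mathbf c_i+\hat{\mathbf r}$.
> 3. *Leak.* Set $\mathbf b_i\leftarrow\mathbf b_i+(\mathbf c_i-\mathbf b_i)/Q$ and $\hat{\mathbf g}\leftarrow\hat{\mathbf g}+(\bar{\mathbf c}-\hat{\mathbf g})/Q$.
> 4. *Shared rounds.* With $\mathbf r_i=\mathbf v_i-\mathbf b_i$, obtain $(\hat{\mathbf r},\hat a)=\mathrm{AGG}([m],(\mathbf r_i),\varepsilon^2/(8Q))$. Set $\mathbf b_i\leftarrow\mathbf b_i+\hat a\,\mathbf r_i$ and $\hat{\mathbf g}\leftarrow\hat{\mathbf g}+\hat{\mathbf r}$.
> 5. If $\tau\ge\tau_0$, set $\mathbf w_{\tau+1}=\mathbf w_\tau-(\varepsilon/L)\,\hat{\mathbf g}/\|\hat{\mathbf g}\|$.
>
> Among the $K_1$ steps with $\tau\ge\tau_0$, keep the half with the smallest $\|\hat{\mathbf g}\|$. Output $\mathbf w_\tau$ for a uniformly chosen kept step.

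### A. Phase Design

Consider a round that serves a set $\mathcal S$ of $k$ clients, and drop the index $t$. Write $g_{i,n}=(h^i_{UR,n})^*$ and $f_n=h_{RB,n}$. Their conditional means given the estimates, $\tilde g_{i,n}$ and $\tilde f_n$, are independent $\mathcal{CN}(0,\rho)$ variables. In the spirit of [6], [7], we co-phase the surface with the sum channel:
$$
s_n=\frac1{\sqrt k}\sum_{i\in\mathcal S}\tilde g_{i,n},\qquad \theta_n=e^{-\mathrm j\arg(s_n\tilde f_n)}. \tag{3}
$$

The round is *used* if $|s_1|^2\ge\rho\lambda$ and $|\tilde f_1|^2\ge\rho\lambda$. This has probability $e^{-2\lambda}$. Otherwise everyone stays silent, as in opportunistic transmission [17]. For $\lambda=0$ every round is used.

Let $\tilde h_i=\sum_n\tilde g_{i,n}\theta_n\tilde f_n$ and $\mu_k=\mathbb E[\,|\tilde h_i|\mid\text{used}\,]$.

### B. Power Control

The routine $\mathrm{AGG}(\mathcal S,(\mathbf r_i),\alpha)$ takes $R=\lceil C/\rho^2\rceil$ used rounds. In each of them, client $i\in\mathcal S$ sends its vector followed by one pilot symbol:
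$$
\mathbf x^i=\beta\,\frac{\tilde h_i^*}{|\tilde h_i|}\,(\mathbf r_i,\varepsilon),\qquad \beta^2=\frac{d\sigma_c^2}{2R\alpha k^2\mu_k^2}.
$$
The PS averages the real parts of its $R$ observations and divides by $\beta k\mu_k$. It calls the result $(\hat{\mathbf r},\varepsilon\hat a)$ and broadcasts it. The pilot measures the gain error common to all clients, which arises because they share the RIS–PS link.

## IV. Convergence Analysis

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla F_i(\mathbf w)\|\le G$ for all $i$ and $\mathbf w$.

**Assumption 3.** $F(\mathbf 0)-\inf F\le\Delta$.

Let $E^*(T)$ be the infimum of the budgets $E$ for which some $T$-round protocol has the following two properties. Its energy per client is at most $E$ whenever the local Assumptions 1 and 2 hold. It satisfies (2) whenever Assumption 3 holds as well.

**Theorem 1 (Achievability).** *Let $m\ge2$ and $\varepsilon\le\min\{G,L\Delta/G\}$, and put $T_0=C\rho^{-2}K_0\sqrt{\min\{m,N\}}$. Then*
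$$
E^*(T)\le C\rho^{-2}\mathcal E(N)\ \text{ for }T\ge T_0,\qquad E^*(T)\le C\rho^{-2}\mathcal E(N+\ln T)\ \text{ for }T\ge T_0^2 .
$$
*STOA-Fed, run with accuracy parameter $c\varepsilon$, meets these energy bounds for every individual client.*

We first analyze the aggregation routine.

**Lemma 1.** *Conditionally on the past, AGG returns*
$$\hat{\mathbf r}=\frac1k\sum_{i\in\mathcal S}a_i\mathbf r_i+\boldsymbol\xi,\qquad \hat a=\frac1k\sum_{i\in\mathcal S}a_i+\frac{\xi_0}\varepsilon .$$
*The $a_i$ are exchangeable, with mean $1$ and variance at most $1/8$. The vector $(\boldsymbol\xi,\xi_0)\sim\mathcal N(\mathbf 0,(\alpha/d)\mathbf I)$ is independent of them. Client $i$ spends energy at most*
$$\frac{C\sigma_c^2d\,(\|\mathbf r_i\|^2+\varepsilon^2)}{\rho^2\,\alpha\,kN_\lambda(N_\lambda+k)} .$$

*Proof.* Condition on the round being used. This replaces $|s_1|^2/\rho$ and $|\tilde f_1|^2/\rho$ by $\lambda$ plus independent standard exponentials. Given $(\mathbf s,\tilde{\mathbf f})$,
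$$\tilde h_i\sim\mathcal{CN}\Big(k^{-1/2}\sum_n|s_n||\tilde f_n|,\ \rho(1-1/k)\|\tilde{\mathbf f}\|^2\Big).$$
For a symmetric centered variable $X$ and a constant $u$, convexity gives $\mathbb E|u+X|\ge\max\{|u|,\mathbb E|X|\}$. We also have $\mathbb E\sum_n|s_n||\tilde f_n|\ge c\rho N_\lambda$ and $\mathbb E\|\tilde{\mathbf f}\|\ge c\sqrt{\rho N_\lambda}$. Hence
$$\mu_k^2\ge c\rho^2\max\{N_\lambda^2/k,\ (1-1/k)N_\lambda\}\ge c\rho^2N_\lambda(N_\lambda+k)/k. \tag{4}$$

For the true channel, write
$$h^i=h^i_{UB}+k^{-1/2}\sum_ns_n\theta_nf_n+\sum_n\big(g_{i,n}-k^{-1/2}s_n\big)\theta_nf_n. \tag{5}$$
The differences in the last sum are independent centered Gaussians of variance at most one. They are independent of $(\mathbf s,\mathbf f,\tilde{\mathbf f})$. Therefore
$$\mathbb E|h^i|^2\le N+\mathbb E\|\mathbf s\|^2\,\mathbb E\|\mathbf f\|^2/k+\mathbb E\|\mathbf f\|^2\le2N_\lambda(N_\lambda+k)/k.$$

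The conditional mean of $h^i$ given the estimates of the RIS links is $\tilde h_i$. Thus $\mathrm{Re}(h^i\tilde h_i^*/|\tilde h_i|)/\mu_k$ has mean one and second moment at most $C/\rho^2$. The coefficient $a_i$ averages $R$ independent copies of this variable, which gives the variance bound. Exchangeability follows from the symmetry of (3).

The noise variance follows from the choice of $\beta$. The energy is $R\beta^2(\|\mathbf r_i\|^2+\varepsilon^2)$, and (4) gives the stated bound. ∎

*Proof of Theorem 1.* Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A superscript $\tau$ denotes the value at the end of step $\tau$. With $\mathbf v_i^0=\mathbf 0$, Assumptions 1 and 2 give $\|\mathbf v_i^\tau-\mathbf v_i^{\tau-1}\|\le\varepsilon$.

*Coarse copies.* We claim that $\|\mathbf v_i-\mathbf c_i\|_{L^2}\le4Q\varepsilon$ at all times. If $Q\ge G/\varepsilon$, this follows from $\mathbf c_i=\mathbf 0$. Otherwise, by Lemma 1, a refresh reduces an error of at most $4Q\varepsilon$ to at most $2Q\varepsilon+Q\varepsilon$. The next $Q$ steps add at most $Q\varepsilon$, which proves the claim.

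*Residuals.* In step 4, $\hat a$ has conditional mean one and variance at most $1/4$. Moreover
$$\mathbf r_i^\tau=\Big(1-\frac1Q\Big)\big[(1-\hat a^{\tau-1})\mathbf r_i^{\tau-1}+\mathbf v_i^\tau-\mathbf v_i^{\tau-1}\big]+\frac{\mathbf v_i^\tau-\mathbf c_i^\tau}Q .$$
So $\|\mathbf r_i^\tau\|_{L^2}\le\frac12\|\mathbf r_i^{\tau-1}\|_{L^2}+5\varepsilon$, and by induction $\|\mathbf r_i^\tau\|_{L^2}\le10\varepsilon$.

*Accumulated noise.* The mismatch $\mathbf e=\hat{\mathbf g}-\bar{\mathbf b}$ obeys $\mathbf e^\tau=(1-1/Q)\mathbf e^{\tau-1}+\mathbf n^\tau$. With $\bar a=\frac1m\sum_ia_i$, the increment is
$$\mathbf n^\tau=\hat{\mathbf r}-\hat a\,\bar{\mathbf r}=\frac1m\sum_i(a_i-\bar a)\mathbf r_i+\boldsymbol\xi-\frac{\xi_0}{\varepsilon}\bar{\mathbf r},$$
and it has conditional mean zero. By exchangeability, the covariance matrix of $(a_i-\bar a)_i$ is
$$(\mathrm{Var}\,a_1-\mathrm{Cov}(a_1,a_2))(\mathbf I-\mathbf 1\mathbf 1^T/m)\preceq\mathbf I/4.$$
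Since $Q\le2m$, we get
$$\mathbb E\|\mathbf n^\tau\|^2\le\frac{25\varepsilon^2}m+\frac{101\varepsilon^2}{8Q}\le\frac{C\varepsilon^2}Q.$$
It follows that $\mathbb E\|\mathbf e^\tau\|^2\le C\varepsilon^2$. Now $\hat{\mathbf g}-\bar{\mathbf v}=\mathbf e-(1-\hat a)\bar{\mathbf r}$. Hence, for $\tau\ge\tau_0$, the error $\delta_\tau=\|\hat{\mathbf g}^\tau-\nabla F(\mathbf w_\tau)\|$ satisfies $\mathbb E\delta_\tau^2\le C\varepsilon^2$.

*Descent.* Smoothness gives
$$F(\mathbf w_{\tau+1})\le F(\mathbf w_\tau)-\frac\varepsilon L(\|\hat{\mathbf g}^\tau\|-\delta_\tau)+\frac{\varepsilon^2}{2L}.$$
Summing over the $K_1$ descent steps shows that the average of $\|\hat{\mathbf g}^\tau\|$ is at most $\varepsilon+K_1^{-1}\sum_\tau\delta_\tau$. At each kept step, $\|\hat{\mathbf g}^\tau\|$ is at most twice this average. Thus
$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le8\,\mathbb E\Big(\varepsilon+\frac1{K_1}\sum_\tau\delta_\tau\Big)^2+\frac4{K_1}\sum_\tau\mathbb E\delta_\tau^2\le C\varepsilon^2 .$$

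*Energy.* There are at most $6K_0$ steps, because $1\le G/\varepsilon\le K_0$. By Lemma 1, the expected costs per client and step of the shared and steered rounds are at most
$$\frac{C\sigma_c^2d\,Q}{\rho^2mN_\lambda(N_\lambda+m)}\qquad\text{and}\qquad\frac{C\sigma_c^2d}{\rho^2QN_\lambda^2},$$
respectively. Steered rounds occur only if $Q^2\ge m(N_\lambda+m)/N_\lambda$, and then the first cost dominates. The total is at most $C\rho^{-2}\mathcal E(N_\lambda)$.

*Rounds.* At most $6K_0R(1+\sqrt{\min\{m,N_\lambda\}})$ used rounds are needed. Taking $\lambda=0$ gives the first bound.

For $T\ge T_0^2$, take $\lambda=\frac18\ln T$. Each round is then used with probability $T^{-1/4}$, independently of the past. At most $T_0\sqrt{1+\lambda}\le T^{3/4}/2$ used rounds are needed. By Chebyshev's inequality, the algorithm fails to finish in $T$ rounds with probability at most $4T^{-3/4}\le4/K_0$.

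In that case the PS outputs $\mathbf 0$. Since $\|\nabla F(\mathbf 0)\|^2\le2L\Delta$, this adds at most $8\varepsilon^2$ to the error. Also $\mathcal E(N_\lambda)\le64\,\mathcal E(N+\ln T)$. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. ∎

Estimation error thus enters only through $\rho^{-2}$. It creates no error floor, and its cost does not grow with $N$.

## V. Converse Analysis

**Theorem 2 (Converse).** *Suppose that*
$$m\ge3,\qquad G\varepsilon\le L\Delta\le G^2,\qquad\varepsilon\le cG,\qquad d\ge CK_0\ln(dmT). \tag{6}$$
*Then $E^*(T)\ge c\,\mathcal E(N+\ln T)$. This remains true if all terminals know all fading coefficients exactly and in advance.*

Write $N'=N+\ln T$. The theorem will follow from a bound in terms of the total gain that the surface can give to $k$ clients.

**Proposition 1.** *Assume (6), and consider a protocol with budget $E$ as in the definition of $E^*(T)$. Let $g,n$ be positive integers with*
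$$k:=gn\le m/3,\qquad q:=\frac m{g\sqrt n}\le \frac{cG}\varepsilon,$$
*and let $\Lambda\ge N'^2/m$. Suppose that for each set of $k$ clients there is an event of probability at least $0.995$, determined by the fading and its estimates, on which the scheduled clients of that set satisfy $\sum_i|h_t^i|^2\le\Lambda$ in every round. Then*
$$E\ge\frac{c\,\sigma_c^2\,d\,K_0}{q\,g\,\Lambda}.$$

The proof has three parts:

- We construct losses whose stationary points reveal $K\asymp K_0/q$ hidden keys.
- We show that each key can be found only by locating a high-dimensional sum of vectors held by different clients.
- We show that locating these sums takes order $ndK$ nats from a block of $k$ clients.

Symbols that were local to Sections III and IV are reused below.

### A. The Hard Losses

Let $m_0=\lfloor m/3\rfloor$. We call $m_0$ of the clients *Bob* and another $m_0$ *Carol*. From the rest we form $n'=\lfloor m_0/g\rfloor\ge n$ *groups* of $g$ clients. Clients in the same party have the same loss. Leftover clients have zero loss.

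Let $p=\lfloor d/2\rfloor$ and $r=10^{-14}$. The integers $K$ and $\ell$ are chosen below. The volume bound for packings gives two sets:

- a code $\mathcal U$ of $(10r)^{-p}$ points in the unit ball of $\mathbb R^p$, at mutual distances at least $10r$;
- a set $\mathcal K$ of $2^\ell$ *keys* in the unit ball of $\mathbb R^\ell$, at mutual distances at least $1/2$.

For each *stage* $j\in[K]$, Bob holds a map $\kappa_j(\cdot):\mathcal U\to\mathcal K$ and a set $B_j\subseteq\mathcal K$. Carol holds a set $C_j\subseteq\mathcal K$. Group $\iota$ holds a *share* $a_{\iota,j}\in\mathbb R^p$. Put
$$v_j=n^{-1/2}\sum_{\iota=1}^{n'}a_{\iota,j}.$$

The variables are $X\in\mathbb R^p$, together with $Y_j\in\mathbb R^\ell$ and $Z_j\in\mathbb R$ for each stage. In the first unfinished stage, the gradient will pull $X$ toward $v_j$, then pull $Y_j$ toward the key that Bob stores there, and then raise $Z_j$. The large register $X$ is reused in every stage.

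Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\chi'<0$ in between. In any dimension, let
$$\Omega(X)=\int_0^{\|X\|}\!\!\int_0^t\chi(t'/3)\,dt'\,dt,\qquad \Phi=\nabla\Omega.$$
Then $\Phi(X)=X$ for $\|X\|\le3$, and $3\le\|\Phi(X)\|\le6$ otherwise. In operator norm, $\|D\Phi\|\le1$ and $\|D^2\Phi\|\le C$. In particular,
$$\|\Phi(X)-D\Phi(X)v\|\ge\min\{1,\|X-v\|\}\qquad\text{if }\|v\|\le2. \tag{7}$$

Let $\vartheta(t)=\chi(3t)$. To select the first unfinished stage we use gates similar to those of [12]:
$$U_j=\sum_{i\le j}\vartheta(Z_i)^2,\qquad\gamma_j=\vartheta(U_{j-1})-\vartheta(U_j).$$
For a small absolute constant $\eta$, define
$$\varphi_B(Y)=\sum_{\kappa\in B}\chi(10\|Y-\kappa\|),\qquad M_j(X)=\sum_{u\in\mathcal U}\chi\Big(\frac{\|X-u\|}{2r}\Big)\kappa_j(u),$$
$$V(Z)=\eta^{-3}\,\Omega(\mathrm{dist}(Z,[0,1])).$$
In each of the two sums, the summands have disjoint supports. The parties' functions are
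$$H_\iota=-\eta\sum_j\gamma_j\langle a_{\iota,j},\Phi(X)\rangle,\qquad H_C=-2\sum_j\Phi(Z_j)\varphi_{C_j}(Y_j),$$
$$H_B=\eta\Omega(X)+\sum_j\Big[\eta^2\Omega(Y_j)-\eta^2\gamma_j\langle M_j(X),\Phi(Y_j)\rangle+V(Z_j)+\Phi(Z_j)\big(3-2\varphi_{B_j}(Y_j)\big)\Big].$$
Finally, let $H=H_B+H_C+n^{-1/2}\sum_\iota H_\iota$.

**Lemma 2.** *For a sufficiently small absolute $\eta$, the following hold.*

*(a) $H_B$ and $H_C$ have $C$-Lipschitz gradients of norm at most $C\sqrt K$. If $\max_j\|a_{\iota,j}\|\le5$, then $H_\iota$ has a $C$-Lipschitz gradient of norm at most $C$. If $\max_j\|v_j\|\le2$, then $H(0)-\inf H\le CK$.*

*(b) Suppose that for every $j$ there is $u_j\in\mathcal U$ with $\|v_j-u_j\|\le r$ and $B_j\cap C_j=\{\kappa_j\}$, where $\kappa_j:=\kappa_j(u_j)$. Then at every point with $\|\nabla H\|\le\eta^3$, we have $\|Y_j-\kappa_j\|<0.2$ for all $j$.*

*Proof.* (a) The gates are nonnegative and sum to at most one. Let dots denote derivatives along a unit vector. We claim that
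$$\sum_j(|\dot\gamma_j|+|\ddot\gamma_j|)\le C. \tag{8}$$
Only indices with $U_{j-1}\le1$ contribute. They form an initial segment, on which $U_j\le2$. On this segment the sequences $U_j$, $\dot U_j$ and $\ddot U_j$ start at zero and have total variation at most $C$. For $\dot U_j$, this follows from Cauchy–Schwarz applied to $\sum_i|2\vartheta(Z_i)\vartheta'(Z_i)\dot Z_i|$. Hence $\vartheta'(U_j)\dot U_j$ and $\vartheta''(U_j)\dot U_j^2+\vartheta'(U_j)\ddot U_j$ also have total variation at most $C$, which is (8).

Each gate multiplies a function whose value and first two derivatives are bounded. By (8), the gated sums have the same property. Apart from $\eta\Omega(X)$, the other terms act on the disjoint blocks $(Y_j,Z_j)$. All of them have bounded, Lipschitz gradients. The bound on the gap holds because $\Omega$ and $V$ are nonnegative and vanish at zero, while the remaining terms are $O(K)$.

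(b) Constants in this part do not depend on $\eta$. Let $\psi_j=3-2\varphi_{B_j}-2\varphi_{C_j}$. If $\|Y-\kappa_j\|\ge0.2$, then $\psi_j(Y)\ge1$. Otherwise $\psi_j(Y)=3-4\chi(10\|Y-\kappa_j\|)$. Consequently,
$$|\psi_j(Y)|\le\tfrac12\ \Longrightarrow\ \nabla\psi_j(Y)\text{ is a positive multiple of }Y-\kappa_j\text{, of norm at least }c. \tag{9}$$

Fix a point with $\|\nabla H\|\le\eta^3$. By (8),
$$\partial_{Z_j}H=V'(Z_j)+\Phi'(Z_j)\psi_j(Y_j)+O(\eta).$$
Thus $|V'(Z_j)|\le4$, so $\mathrm{dist}(Z_j,[0,1])\le4\eta^3$, and $\Phi$ is the identity near $Z_j$.

If $Z_j\in[1/4,1]$, then $V'(Z_j)=0$ and $|\psi_j(Y_j)|\le1/2$. By (9), the vector $\nabla_{Y_j}H=Z_j\nabla\psi_j+O(\eta^2)$ has norm above $\eta^3$, which is impossible. If $Z_j>1$, then $V'(Z_j)\ge0$, so $\psi_j(Y_j)<1$ and $\|Y_j-\kappa_j\|<0.2$. It therefore suffices to rule out $Z_j<1/4$.

Suppose that $j$ is the first index with $Z_j<1/4$. In a neighborhood of the point, $\gamma_j\equiv1$ and all other gates vanish. Hence
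$$\nabla_XH=\eta\big(\Phi(X)-D\Phi(X)v_j\big)+O(\eta^2).$$
By (7), $\|X-v_j\|\le C\eta\le r$. Thus $\|X-u_j\|\le2r$ and $M_j(X)=\kappa_j$, so that
$$\nabla_{Y_j}H=\eta^2\big(\Phi(Y_j)-D\Phi(Y_j)\kappa_j\big)+Z_j\nabla\psi_j(Y_j),\qquad\partial_{Z_j}H=V'(Z_j)+\psi_j(Y_j).$$
Since $V'(Z_j)\le0$, we have $\psi_j(Y_j)\ge-\eta^3$, which forces $\|Y_j-\kappa_j\|>0.1$. By (7), the first term of $\nabla_{Y_j}H$ has norm at least $0.1\eta^2$.

If $Z_j\le0$, the second term is $O(\eta^3)$. If $Z_j>0$, then $|\psi_j(Y_j)|\le\eta^3$, and by (9) both terms are positive multiples of $Y_j-\kappa_j$. In either case $\|\nabla_{Y_j}H\|>\eta^3$, a contradiction. ∎

*Scaling.* Put
$$\lambda_0=Cq\varepsilon/L,\qquad\alpha_0=4\varepsilon\lambda_0/\eta^3,\qquad K=\lfloor c_1K_0/q\rfloor,$$
with $C$ large and then $c_1$ small. Give Bob's clients the loss $(m/m_0)\alpha_0H_B(\mathbf w/\lambda_0)$, and Carol's clients the same expression with $H_C$. Give the clients of group $\iota$ the loss $q\alpha_0H_\iota(\mathbf w/\lambda_0)$. A group holding a share of norm above $5$ uses the zero loss instead. Unused coordinates of $\mathbf w$ are ignored.

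By Lemma 2(a), all these losses are $L$-smooth. Their gradients have norm at most $C\varepsilon(q+\sqrt K)\le G$, where we use $L\Delta\le G^2$. So Assumptions 1 and 2 always hold.

If no share is oversized and all $\|v_j\|\le2$, then $F(\mathbf w)=\alpha_0H(\mathbf w/\lambda_0)$ and Assumption 3 holds. In that case $\|\nabla F\|\le4\varepsilon$ is equivalent to $\|\nabla H\|\le\eta^3$. Since $q\le cG/\varepsilon\le cK_0$, we have $K\asymp K_0/q$.

*The random instance.* Set
$$I_0=Cm^3d^2,\qquad s=\lceil10^6T^2I_0\rceil,\qquad\ell=\lceil\log_2(100Ks^2)\rceil.$$
By (6), we have $K(\ell+1)\le d/2$, $\ln(2sT)\le p$ and $mKe^{-2p}\le0.01$. Draw the stages independently as follows.

1. Choose $u_j$ uniformly in $\mathcal U$, and $v_j$ uniformly in the ball of radius $r$ around it.
2. Set $a_{\iota,j}=\sqrt n\,v_j/n'+\zeta_{\iota,j}-\bar\zeta_j$. Here the $\zeta_{\iota,j}$ are i.i.d. $\mathcal N(0,\mathbf I/p)$, and $\bar\zeta_j$ is their average over the $n'$ groups.
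3. Bob draws $s$ i.i.d. uniform keys $b_{j,1},\dots,b_{j,s}$, which form $B_j$. He also draws a uniformly random table $\tau_j:\mathcal U\to[s]$, and sets $\kappa_j(u)=b_{j,\tau_j(u)}$.
4. Carol's list contains $\kappa_j=\kappa_j(u_j)$ at a uniform position $J_j\in[s]$, and i.i.d. uniform keys elsewhere. Its entries form $C_j$.

Let $W$ denote all lists and tables of Bob and Carol.

Some share is oversized with probability at most $mKe^{-2p}\le0.01$. Some $B_j\cap C_j$ contains a second key with probability at most $Ks^22^{-\ell}\le0.01$. Let $\hat\kappa_j$ be the key nearest to the $Y_j$-part of $\hat{\mathbf w}/\lambda_0$. By (2), Markov's inequality and Lemma 2(b),
$$\mathbb P(\hat\kappa_j=\kappa_j\text{ for all }j)\ge0.91. \tag{10}$$

### B. Splitting the Channel

A $k\times N$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries has operator norm at most $C(\sqrt k+\sqrt N+u)$ with probability at least $1-2e^{-u^2}$ [18, Thm. 4.4.5]. Apply this to the three links and take a union bound over rounds. For any fixed set of $k$ clients, with probability at least $0.995$,
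$$\sum_i|h_t^i|^2\le CN'(N'+k)\quad\text{for all }t\le T\text{ and all }\mathbf\Theta_t. \tag{11}$$

The groups contain $\lfloor m_0/k\rfloor\ge m/(10k)$ disjoint *blocks* of $n$ groups each. Fix a block whose expected total energy on the random instance is at most $10kE$.

From now on, condition on the event of Proposition 1 for this block, and on (11) for the set of all clients. This event has probability at least $0.99$ and is independent of the instance. Expected energies increase by a factor of at most $1/0.99$, and the probability in (10) stays above $0.9$.

Let $\Pi_0$ consist of all fading coefficients, all estimates, all random bits of the protocol, and the shares of the groups outside the block.

In round $t$, let $\Lambda_{\iota,t}$ be the sum of $|h_t^i|^2$ over the scheduled clients of group $\iota$. Split the receiver noise into independent Gaussian parts. Group $\iota$ of the block gets variance $\sigma_c^2\Lambda_{\iota,t}/(3\Lambda)$, Carol gets $\sigma_c^2/3$, and Bob gets the remainder, which is at least $\sigma_c^2/3$.

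Let $\Pi_t$ list, separately for each of these $n+2$ parties, its received signal plus its part of the noise. A group with $\Lambda_{\iota,t}=0$ is omitted. The transcript $\Pi=(\Pi_0,\dots,\Pi_T)$ determines everything the PS sees. It has two further properties.

First, the likelihood of $\Pi_1,\dots,\Pi_t$ is a product with one factor for each party. So parties with independent inputs remain independent given the transcript.

Second, $D(\mathcal{CN}(\mathbf u,\nu\mathbf I)\,\|\,\mathcal{CN}(\mathbf 0,\nu\mathbf I))=\|\mathbf u\|^2/\nu$. Let $A$ denote the shares of the block. Compare the transcript with one in which the block is silent, and apply Cauchy–Schwarz within each group. The chain rule gives
$$I:=I(A;\Pi\mid W,\Pi_0)\le\frac{3\Lambda}{\sigma_c^2}\sum_t\sum_{i\in\text{block}}\mathbb E\|\mathbf x_t^i\|^2\le\frac{33\,\Lambda kE}{\sigma_c^2}. \tag{12}$$

We may assume $E\le\sigma_c^2dK_0/\Lambda$, since otherwise Proposition 1 holds. The same comparison then bounds the information sent by Bob, given all other inputs, by
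$$CN'(N'+m)\,mE/\sigma_c^2\le Cm^3dK_0\le I_0. \tag{13}$$
The same holds for Carol. Bound (13) is valid for any distribution of the lists and tables, because Assumptions 1 and 2 always hold.

### C. Finding a Key Requires Locating the Sum

Each key is hidden as the intersection of two sets. The next argument is in the tradition of information bounds for set disjointness [19]. Communication lower bounds for local search also hide the solution from every single party [20].

**Lemma 3.** *For each $j$ there is a set $\mathcal L_j\subseteq\mathcal U$, determined by $(W,\Pi)$, with $|\mathcal L_j|\le sT$ and $\mathbb P(u_j\in\mathcal L_j)\ge1/2$.*

*Proof.* Fix $j$ and drop it from the notation. Let $\mathcal F_t$ be generated by $\Pi_0,\dots,\Pi_t$ and the lists and tables of the other stages.

Let $\mathbb P_0$ be the experiment in which Carol's stage-$j$ list is entirely i.i.d. Let $\kappa'$ be its entry at the independent uniform position $J$. Then
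$$d\mathbb P/d\mathbb P_0=2^\ell\,\mathbf 1\{\kappa'=\kappa\}. \tag{14}$$
Under $\mathbb P_0$, three objects are conditionally independent given $\mathcal F_t$: Bob's stage-$j$ data, Carol's stage-$j$ list together with $J$, and the collection of all shares and codewords. Define
$$\pi_t(\cdot)=\mathbb P_0(u=\cdot\mid\mathcal F_t),\qquad\beta_t(\cdot)=\mathbb P_0(\kappa=\cdot\mid\mathcal F_t,u),\qquad\beta'_t(\cdot)=\mathbb P_0(\kappa'=\cdot\mid\mathcal F_t).$$
Let $\mathcal L$ consist of the points whose $\pi_t$-mass is at least $1/s$ for some $0\le t<T$. Then $|\mathcal L|\le sT$.

Let $\nu$ be the first $t<T$ with $\pi_t(u)\ge1/s$, or $T$ if there is none. It is a stopping time of $\mathcal G_t=\mathcal F_t\vee\sigma(u)$. Write $\mathrm{tv}(\cdot)$ for total variation distance to the uniform law, and put $\omega=\sqrt{I_0/(2s)}$.

*Carol's key.* Her entries are independent, and the protocol does not use $J$. By (13), the information that $\mathcal F_t$ carries about $\kappa'$ is at most $I_0/s$. Pinsker's inequality gives $\mathbb E_0\,\mathrm{tv}(\beta_t')\le\omega$.

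*Bob's key.* For $t\ge1$, let $\mathcal H$ be generated by $\mathcal F_{t-1}$ and Bob's part of $\Pi_t$. Given $\mathcal H$, the point $u$ has law $\pi_{t-1}$. Bob's data has the same law given $\mathcal H$ as given $\mathcal G_t$.

For a fixed $u'\in\mathcal U$, let $D_{u'}$ be the divergence from uniform of the law of $\tau(u')$ given $\mathcal H$ and Bob's list $b$. The table entries are independent, so (13) gives $\mathbb E_0\sum_{u'}D_{u'}\le I_0$. Hence
$$\mathbb E_0\sum_{u'}\pi_{t-1}(u')\,\mathbf 1\{\pi_{t-1}(u')<1/s\}\,D_{u'}\le I_0/s.$$
By Pinsker's and Jensen's inequalities, on the event $\{\pi_{t-1}(u)<1/s\}$ we can replace $\tau(u)$ by an independent uniform index, at an expected cost of at most $\omega$ in total variation. The entry of $b$ at such an index is within $\omega$ of uniform on average, by the argument used for Carol. Since $\nu=t$ implies $\pi_{t-1}(u)<1/s$,
$$\mathbb E_0[\mathbf 1\{\nu=t\}\,\mathrm{tv}(\beta_t)]\le2\omega .$$

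*Planting the key.* Both $\beta_0$ and $\beta'_0$ are uniform. Summing over $t$ gives
$$\mathbb E_0[\mathrm{tv}(\beta_\nu)+\mathrm{tv}(\beta'_\nu)]\le3T\omega<0.003.$$
By (14), the law of $(\mathcal G_\nu,\kappa)$ under $\mathbb P$ has density $2^\ell\beta_\nu(\kappa)\cdot2^\ell\beta'_\nu(\kappa)$ with respect to the product of $\mathbb P_0|_{\mathcal G_\nu}$ and the uniform law. For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$. So these two laws are within $0.003$ in total variation.

Under the product law, the event $\{\nu=T,\ \hat\kappa=\kappa\}$ has probability at most $2^{-\ell}$. Therefore $\mathbb P(u\notin\mathcal L,\ \hat\kappa=\kappa)\le0.02$. Since $\mathbb P(\hat\kappa=\kappa)\ge0.9$, the lemma follows. ∎

### D. The Cost of Locating the Sums

Let $D=pK$. Fano's inequality alone would give a bound of order $D$ on $I$. The next lemma gains a factor $n$, and this factor produces the exponent $3/2$.

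We use the sharp Young inequality [21], [22] in the following form, which was applied to densities of sums in [23]. For $n\ge2$ and probability densities $f_1,\dots,f_n$ on $\mathbb R^D$,
$$\big\|f_1^{1-1/n}*\cdots*f_n^{1-1/n}\big\|_\infty\le\Big[\frac1n\Big(\frac n{n-1}\Big)^{n-1}\Big]^{D/2}\le(e/n)^{D/2}. \tag{15}$$
The passage from such inequalities to entropy follows the duality in [24].

**Lemma 4.** $I\ge nD$.

*Proof.* Let $A_\iota=(a_{\iota,j})_j\in\mathbb R^D$ and $S=(S_j)_j=n^{-1/2}\sum_{\iota\in\text{block}}A_\iota$. The vector $S_j'=v_j-S_j$ is determined by $\Pi_0$. Write $h$ for differential entropy, and put $h_0=\frac p2\ln(2\pi/p)$. The log-volume of the unit ball of $\mathbb R^p$ lies between $h_0$ and $h_0+p/2$.

*Step 1: the transcript leaves little entropy in $S$.* Lemma 3 gives
$$H(u_j\mid W,\Pi)\le\ln(2sT)+\tfrac12\ln|\mathcal U|,$$
where $H(\cdot\mid\cdot)$ is Shannon entropy. Since $v_j$ lies within $r$ of $u_j$,
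$$h(S\mid W,\Pi)\le Kh_0+D\big(\tfrac32-\tfrac12\ln\tfrac1r\big). \tag{16}$$

*Step 2: the shares are not far from independent.* Let $\mathbb P'$ be the experiment in which $(W,\Pi_0)$ has its true law, the shares of the block are drawn afresh as i.i.d. $\mathcal N(0,\mathbf I/p)$ vectors, and the same protocol is run. We claim that the divergence $\delta$ of $\mathbb P$ from $\mathbb P'$, as laws of $(W,A,\Pi)$, is at most $6D$.

Under both laws, the deviations of the $A_\iota$ from their block average have the same Gaussian distribution, and they are independent of $(S,W,\Pi_0)$. Therefore
$$\delta=Kh_0+\tfrac p2\,\mathbb E\|S\|^2-h(S\mid W,\Pi_0).$$
With $\phi=n/n'$ and an independent vector $\xi_j\sim\mathcal N(0,\mathbf I/p)$, we can write
$$S_j=\phi v_j+\sqrt{1-\phi}\,\xi_j,\qquad S_j'=(1-\phi)v_j-\sqrt{1-\phi}\,\xi_j .$$
Thus $\mathbb E\|S_j\|^2\le2$, and $I(v_j;S_j'\mid W)\le\frac p2\mathbb E\|v_j\|^2\le p$.

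The outside shares consist of $S'_j$ and independent deviations, so $h(S\mid W,\Pi_0)=\sum_jh(v_j\mid W,S'_j)$. The data $W$ depend on $u_j$ only through the index $\tau_j(u_j)$, so $H(u_j\mid W)\ge\ln|\mathcal U|-\ln s$. The balls around the codewords are disjoint. It follows that
$$h(v_j\mid W,S_j')\ge h_0-p\ln10-\ln s-p .$$
Hence $\delta\le(3+\ln10)D\le6D$.

*Step 3: reducing the entropy of $S$ is expensive.* Under $\mathbb P'$, the conditional density of $A$ given $(W,\Pi)$ is a product $\prod_\iota f_\iota(A_\iota)$. Let $f$ be the conditional density of $S$ given $(W,\Pi)$ under $\mathbb P$. By (15) and a change of variables,
$$\mathbb E'\Big[f(S)\prod_\iota f_\iota(A_\iota)^{-1/n}\Bigm|W,\Pi\Big]=\int f\Big(\frac{\sum_\iota a_\iota}{\sqrt n}\Big)\prod_\iota f_\iota(a_\iota)^{1-1/n}\,da\le e^{D/2}.$$
For $n=1$ this bound is immediate. The Donsker–Varadhan inequality $\mathbb E\,\Xi\le\delta+\ln\mathbb E'e^\Xi$ now gives
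$$-h(S\mid W,\Pi)-\frac1n\,\mathbb E\ln\prod_\iota f_\iota(A_\iota)\le\delta+\frac D2 .$$

By Bayes' rule, $\prod_\iota f_\iota(A_\iota)$ is the Gaussian prior density times the ratio
$$\frac{d\mathbb P(\Pi\mid A,W,\Pi_0)}{d\mathbb P'(\Pi\mid W,\Pi_0)}.$$
The prior density is at most $e^{-nKh_0}$. The expected logarithm of the ratio equals $I$ plus the divergence between the two laws of $(W,\Pi)$, so it is at most $I+\delta$. We obtain
$$h(S\mid W,\Pi)\ge Kh_0-\frac D2-2\delta-\frac In\ge Kh_0-12.5D-\frac In .$$
Comparison with (16) gives $I/n\ge D(\frac12\ln\frac1r-14)\ge D$. ∎

*Proof of Proposition 1.* Lemma 4 and (12) give $npK\le33\Lambda gnE/\sigma_c^2$. The claim follows from $p\asymp d$ and $K\asymp K_0/q$. ∎

*Proof of Theorem 2.* Let $Q=Q(N')$ and $q_0=\max\{1,c'Q\}$, with $c'$ small. Choose
$$(g,n)=\begin{cases}\big(1,\ \lceil mm_0/q_0^2\rceil\big)&\text{if }q_0\ge\sqrt m,\\[2pt] \big(\lceil m_0/q_0^2\rceil,\ \lfloor m_0/g\rfloor\big)&\text{otherwise.}\end{cases}$$
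In both cases $k\le m_0$, $q\asymp q_0$ and $k\asymp\min\{m,m^2/q_0^2\}$, with constants that do not depend on $c'$. So $q\le cG/\varepsilon$ once $c'$ and $\varepsilon/G$ are small, and $q\asymp Q$.

By (11), Proposition 1 applies to every protocol with $\Lambda=CN'(N'+k)$. Since $Q^2\le m(N'+m)/N'$, we have $N'/k\le C(N'+m)/m$. Using $gk=m^2/q^2$,
$$q\,g\,\Lambda=\frac{CN'm^2}q\Big(1+\frac{N'}k\Big)\le\frac{C\,mN'(N'+m)}{Q}.$$
Hence $E\ge c\,\mathcal E(N')$. All fading coefficients were included in $\Pi_0$, so the proof allows them to be known in advance. ∎

### E. Scaling with the Number of RIS Elements

Theorems 1 and 2 together give the following characterization.

**Corollary 1.** *Assume (6), and let implied constants depend on $\rho$. If $T\ge T_0^2$, then $E^*(T)\asymp\mathcal E(N+\ln T)$ for every $N\ge1$. If $T_0\le T\le e^N$, then*
$$
E^*(T)\asymp\frac{\sigma_c^2\,d\,L\Delta}{\varepsilon^2}\times
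\begin{cases}
\dfrac1{mN^{3/2}}&\text{if }N\le m\text{ and }\varepsilon\le G\sqrt N/m,\\[8pt]
\dfrac1{\sqrt m\,N^2}&\text{if }N\ge m\text{ and }\varepsilon\le G/\sqrt m,\\[8pt]
\dfrac{G}{\varepsilon\,mN(N+m)}&\text{otherwise.}
\end{cases}
$$

The gain becomes quadratic only once the surface has about as many elements as there are clients. Waiting for favorable fading over $T$ rounds is worth about $\ln T$ additional elements.

The same converse shows why STOA-Fed uses two kinds of rounds.

**Corollary 2.** *Assume (6), $T\ge2$, $\ln(mT)\le N\le m$ and $\varepsilon\le cG/m$.*

*(a) Every protocol that schedules one client per round needs $E\ge c\sqrt{m/N}\;\mathcal E(N)$.*

*(b) Every protocol that always uses the phases (3) with $\mathcal S=[m]$ needs $E\ge c\,(\sqrt N/\ln T)\;\mathcal E(N)$.*

*Proof.* In this range, $\mathcal E(N)\asymp\sigma_c^2dK_0/(mN^{3/2})$.

(a) Apply the bound behind (11) to single clients, with a union bound over clients as well as rounds. With probability at least $0.995$, we have $|h_t^i|^2\le CN^2$ for all $i$, $t$ and $\mathbf\Theta_t$. Use Proposition 1 with $g=1$, $n=m_0$, $q\asymp\sqrt m$ and $\Lambda=CN^2$.

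(b) Fix a client and use (5) with $k=m$. With probability at least $0.995$, in all rounds the squared modulus of the middle term is at most $CN^2/m$, and those of the other two terms are at most $CN\ln T$. Use Proposition 1 with $g=n=1$, $q=m$ and $\Lambda=CN\ln T$. ∎

For example, at $N=\sqrt m$ each pure strategy loses a factor of at least order $m^{1/4}$, up to the logarithm in (b).

## VI. Conclusion

We have determined the order of the minimum transmit energy for non-convex federated learning over an RIS-assisted Rayleigh uplink, under conditions (6) and with sufficiently many rounds. For $\ln T\le N\le m$ and $\varepsilon\le G\sqrt N/m$, the energy decays as $N^{-3/2}$, and no coding, local computation or channel knowledge improves this exponent. STOA-Fed attains it with imperfect CSI by occasionally steering the surface to individual clients and otherwise aggregating over the air.

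The constants in the converse are very large and have not been optimized, so the result describes scaling only. Unequal weights and path losses, low-dimensional models, the case $L\Delta>G^2$, the cost of acquiring CSI, and the energy needed with fewer than $T_0$ rounds are not settled here.
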